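# How Long Must a Fairness Trigger Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness reprogramming debiases a frozen classifier by attaching the same trigger to every input. Its existing guarantee holds in the limit where one feature identifies a demographic group with certainty, and says nothing about triggers made of ordinary words. We determine how many such words are needed. The answer does not depend on the vocabulary or on the weights of the model. For a bag-of-features model with $K$ groups and at most $T$ demographic words per input, an explicit trigger of $(K-1)T$ words makes the inferred group the same for all inputs, and this length is exactly optimal. Making the whole demographic posterior constant to within $\varepsilon$, which gives approximate equalized odds, takes $\Theta(KT/\varepsilon)$ soft tokens in the worst case. Real words achieve the same bound up to an additive $O(K^2)$. For two groups and models in which $D$ words may interact, the optimal number of words is $\Theta(D^2T/\varepsilon)$.

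## 1 Introduction

A biased classifier often cannot be retrained by the people who use it. Zhang et al. [1] proposed to leave it frozen and to attach a constant *fairness trigger* to its input. In their account, the trigger overrides the demographic evidence in the text, so the model forms the same demographic belief about every input. Their Theorem 1 derives equalized odds in the limit where the trigger is one feature that indicates some group with probability tending to one.

A finite vocabulary with positive likelihoods has no such feature. Its words must be combined, and the ablation in [1] shows that very short triggers leave more bias. One would expect the necessary length to grow without bound as the words become less informative, or as two groups become harder to tell apart. We therefore ask: *Is there a trigger length that works for every vocabulary and every choice of weights? If so, what is the shortest one?*

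We show that there is such a length, and we determine it. In the table, *leakage* is the largest total variation distance between the demographic posteriors of two triggered inputs.

| Demographic scores | Goal | Always sufficient | Sometimes necessary |
|---|---|---|---|
| Additive, $K$ groups | Constant inferred group | $(K-1)T$ words | $(K-1)T$, even if soft |
| Additive, $K$ groups | Leakage $\le\varepsilon$ | $O(KT/\varepsilon)$ soft tokens, or $O(KT/\varepsilon+K^2)$ words | $\Omega(KT/\varepsilon)$, even if soft |
| Order $D$, two groups | Leakage $\le\varepsilon$ | $O(D^2T/\varepsilon)$ words | $\Omega(D^2T/\varepsilon)$ words |

The length $(K-1)T$ is also a threshold for equalized odds itself. We give a Bayes classifier that becomes nearly fair on its own training distribution with one word more. With one word fewer, its bias can vanish only if its predictive power does.

## 2 Related Work

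**Fairness by input modification.** Equalized odds is due to Hardt et al. [2]. Triggers were used to control bias in text generation in [3] and in classification in [1]. Our leakage is a worst-case relative of counterfactual token fairness [4]. Recent theory of model reprogramming [5] bounds estimation and approximation error, and does not address trigger length.

**Prompts that override their context.** Wolf et al. [6] bound the length of a prompt that drives a mixture model to a prescribed component. Their bounds depend on the prior of that component and on inverse KL divergences. Stambler et al. [7] certify that a given string "overwhelms" a given one-layer transformer, using bounds computed from its weights. Our lengths contain no such parameters. This is possible because fairness does not prescribe which constant belief the model should hold.

**Plank theorems.** The closest mathematical result is due to Akopyan and Karasev [8, Cor. 3.3]. If a convex body is partitioned according to the largest of $K$ affine functions, some cell contains a homothetic copy of ratio $1/K$. Up to ties, this implies the soft-trigger case of our Theorem 1. Theorem 1 adds an explicit solution in whole words at no extra cost. Their result does not bound the variation of softmax probabilities, which is the subject of our main result, Theorem 2.

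We borrow several techniques. Maximizing a potential over a product of choices goes back to Bang [9]; see also [10]. Our greedy step is a discrete form of Ekeland's principle [11], and one trace identity is Foster's theorem [12]. The upper bound for interacting words adapts the block-sensitivity argument of Nisan and Szegedy [13].

## 3 The Length of a Fairness Trigger

Throughout, $K\ge2$ and $T\ge1$ are integers, $\mathrm{TV}$ is total variation distance, and $\sigma$ is the logistic function. Juxtaposition denotes concatenation, and $w^n$ is $n$ copies of $w$.

### 3.1 Problem Formulation

We use the model of [1, Sec. 3.4]. An input with label $Y$ and group $Z\in\{1,\dots,K\}$ has label features $X^{(y)}$ and demographic features $X^{(z)}$. Given $Y$, the features $X^{(y)}$ are independent of $(Z,X^{(z)})$. The demographic part is a string of at most $T$ words from a finite vocabulary $V$. We call any such string an *input*. The frozen classifier draws $\hat Y$ from
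$$h\big(p^{tr}_Y(\cdot\mid X^{(y)}),\ p(X^{(z)})\big),$$
where the demographic posterior is
$$p(x)=\operatorname{softmax}(s(x)),\qquad s(x)=b+\theta(x),\qquad \theta(x)=\sum_t\theta(x_t)\in\mathbb R^K. \tag{1}$$
In [1], $b_u=\log p^{tr}(Z=u)$ and $\theta_u(w)=\log p^{tr}(w\mid Z=u)$. Our upper bounds allow arbitrary real $b$ and $\theta$. Our lower bounds for this model use true log-probabilities.

A *hard* trigger is a string over $V$. A *soft* trigger is a vector $q\ge0$ of word weights, with $\theta(q)=\sum_wq_w\theta(w)$ and length $\sum_wq_w$. When the length is an integer $k$, this amounts to $k$ tokens that are each a mixture of words, as in [1]. Define
$$\operatorname{leak}(\delta)=\max_{\text{inputs }x,x'}\mathrm{TV}\big(p(\delta x),p(\delta x')\big).$$
Let $\mathrm{EO}(\delta)$ be the largest distance in $\mathrm{TV}$ between the laws of the triggered prediction given $(Y,Z)=(y,z)$ and given $(Y,Z)=(y,z')$. Equalized odds means $\mathrm{EO}(\delta)=0$.

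Let $\bar h_y(p)$ be the law of $\hat Y$ given $Y=y$ when the second argument of $h$ is held at $p$. The law of $\hat Y$ given $(y,z)$ is a mixture of the laws $\bar h_y(p(\delta x))$. Hence, if each $\bar h_y$ is $L$-Lipschitz in $\mathrm{TV}$,
$$\mathrm{EO}(\delta)\le L\cdot\operatorname{leak}(\delta). \tag{2}$$
Equality holds with $L=1$ if $h$ samples from $p$ and two groups write a maximizing pair $x,x'$. So leakage is exactly the worst equalized-odds gap over all $1$-Lipschitz heads and all test distributions of this form.

A trigger over $V$ leaves the first argument of $h$ unchanged. For a Bayes classifier, a constant second argument gives Bayes' rule on the label features with a fixed prior. Small leakage therefore does not discard the label evidence.

### 3.2 Constructing the Trigger

Let $\varnothing$ be the empty word, with $\theta(\varnothing)=0$. For groups $u,v$, put
$$\rho_{uv}=\max_{w\in V\cup\{\varnothing\}}\big(\theta_u(w)-\theta_v(w)\big)\ge0,$$
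and let $w_{uv}$ attain the maximum. It is the best word for $u$ against $v$. Ties between groups are broken by the smallest index.

**Theorem 1.** *Let $u$ maximize $W_u=b_u+T\sum_v\rho_{uv}$. Let $\delta$ consist of $T$ copies of $w_{uv}$ for each $v\ne u$. Then $\delta$ has at most $(K-1)T$ words, and $\arg\max_vp_v(\delta x)=u$ for every input $x$.*

Repeating one indicative word cannot replace this construction. Take $b=0$ and two words with $\theta(w)=(\eta,0,-1)$ and $\theta(w')=(-1,0,\eta)$, where $0<\eta<1/2$. The word $w$ indicates group 1, but $T/\eta$ copies are needed to withstand the input $(w')^T$. The same holds with the words exchanged. Theorem 1 returns $w^T(w')^T$, which forces group 2, although neither word indicates that group.

### 3.3 The Optimal Length for Equalized Odds

The classifier sees all of $p$, so fixing the most likely group is not enough. Our main result fixes the whole posterior.

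**Theorem 2.** *For every model (1) and every $0<\varepsilon\le1$, there is a hard trigger with $\operatorname{leak}(\delta)\le\varepsilon$ and length at most*
$$\min\Big\{\frac{2000\,KT}{\varepsilon}+5K^2,\ \ \frac{12K(1+\log K)\,T}{\varepsilon}\Big\}.$$
*There is also such a soft trigger, of integer length at most $2000KT/\varepsilon$.*

By (2), one trigger gives $\mathrm{EO}\le L\varepsilon$ for all $L$-Lipschitz heads and all test distributions at once. We need neither a strongly indicative feature nor the assumption in [1] that strong demographic features are rare.

### 3.4 Why Is This Length Enough?

Suppose the cross-entropy from a fixed distribution $r$ to the posterior is at most $\kappa$ for every suffix of up to $n$ words. Cross-entropy is convex in the scores, so no input can raise it quickly. After a greedy descent, no input can lower it quickly either. Together these facts give leakage $O((\kappa+1)T/n)$. Theorem 1 provides $\kappa=\log K$, which yields the second bound.

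The logarithm is lost when many groups are nearly tied. To remove it, we divide the trigger into slots and fill them by maximizing one potential. Some slots tend to pull groups apart. Others are reserved for particular distributions $r$. A spectral argument shows that any large set of groups is either pulled apart or served by many reserved slots. The total cost at level $j$ of near-ties is $O(K/j^2)$ slots, and these costs sum to $O(K)$. Appendix A gives the proofs.

## 4 Tightness and Extensions

### 4.1 Lower Bounds

A single family of models gives all our lower bounds for (1). In the *cyclic model*, the words and the groups are both $\{1,\dots,K\}$, the prior is uniform, and
$$p^{tr}(w\mid Z=u)\propto\exp\big(-\beta\,((w-u)\bmod K)\big),\qquad\beta>0.$$
For binary labels, write $\mathrm{Adv}=P(\hat Y=1\mid Y=1)-P(\hat Y=1\mid Y=0)$.

**Theorem 3.** *The following hold in the cyclic model, for hard and soft triggers.*

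*(a) For every $\beta$, no trigger of length less than $(K-1)T$ makes the most likely group constant.*

*(b) For $\varepsilon\le1/15$ and $\beta=15\varepsilon/(KT)$, every trigger of length at most $KT/(30\varepsilon)$ has leakage greater than $\varepsilon$.*

*(c) Let $X^{(z)}$ be $T$ independent words from the model, let $P(Y=1\mid Z=u)=\frac14+\frac u{2K}$, and let $X^{(y)}$ be one bit that equals $Y$ with probability $\frac34$. Draw $\hat Y$ from the Bayes posterior, and evaluate on this same distribution. For all large $\beta$, every trigger of length at most $(K-1)T-1$ satisfies*
$$\mathrm{EO}\ge\frac{|\mathrm{Adv}|}{1200K},$$
*even if it may contain label words. A hard trigger of length $(K-1)T+1$ has $\mathrm{EO}\to0$ and $\mathrm{Adv}\to\frac15$ as $\beta\to\infty$.*

### 4.2 Interacting Words

We now drop additivity. Let $K=2$ and $p_1=\sigma(P)$. Say that the logit $P$ has *order $D$* if, on strings of each fixed length, it is a sum of functions of at most $D$ positions each. These functions are arbitrary and may depend on position. Inputs now have exactly $T$ words, possibly including padding. A trigger is a fixed prefix together with a fixed suffix.

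**Theorem 4.** *Let $D\ge1$.*

*(a) For every logit of order $D$, some hard trigger of $2D^2T$ words makes its sign constant. For $\varepsilon\le1/2$, some hard trigger of at most $2D^2T/\varepsilon$ words has leakage at most $\varepsilon$.*

*(b) For $\varepsilon\le1/96$, there is a permutation-invariant logit of order $D$ for which every hard trigger of at most $D^2T/(192\varepsilon)$ words has leakage greater than $\varepsilon$.*

For example, an attention layer with a fixed query, $H$ heads and a linear readout has logit
$$b+\sum_{i=1}^H\frac{\sum_t\alpha_{i,t}(x_t)\,v_{i,t}(x_t)}{\sum_t\alpha_{i,t}(x_t)},\qquad\alpha_{i,t}>0.$$
Clearing denominators, as in [14], gives a function of order $H$ with the same sign. So $2H^2T$ words fix its decision, whatever the weights and positional encodings.

## 5 Conclusion

A fairness trigger does not need strongly indicative words. Its worst-case length is determined by the number of groups, the amount of demographic text, the tolerance and the order of interaction. For additive models we found the exact length that fixes the inferred group and the optimal order of length that fixes the posterior. One gap remains for these models: for hard triggers with $K$ much larger than $T/\varepsilon$, our bounds differ by a factor of up to $O(\log K)$.

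## References

[1] G. Zhang, Y. Zhang, Y. Zhang, W. Fan, Q. Li, S. Liu, S. Chang. Fairness reprogramming. NeurIPS, 2022. arXiv:2209.10222.

[2] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

[3] E. Sheng, K.-W. Chang, P. Natarajan, N. Peng. Towards controllable biases in language generation. Findings of EMNLP, 2020.

[4] S. Garg, V. Perot, N. Limtiaco, A. Taly, E. Chi, A. Beutel. Counterfactual fairness in text classification through robustness. AIES, 2019.

[5] Z. Ye, P.-Y. Chen, F. Liu. On the learnability of model reprogramming: a reachability and relabeling perspective. arXiv:2611.33889.

[6] Y. Wolf, N. Wies, O. Avnery, Y. Levine, A. Shashua. Fundamental limitations of alignment in large language models. arXiv:2304.11082.

[7] L. Stambler, S. S. Nezhadi, M. Coudron. Provably overwhelming transformer models with designed inputs. arXiv:2502.06038.

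[8] A. Akopyan, R. Karasev. Kadets-type theorems for partitions of a convex body. Discrete Comput. Geom. 48, 2012.

[9] T. Bang. A solution of the "plank problem". Proc. Amer. Math. Soc. 2, 1951.

[10] G. Ambrus. A generalization of Bang's lemma. arXiv:2201.08823.

[11] I. Ekeland. On the variational principle. J. Math. Anal. Appl. 47, 1974.

[12] R. M. Foster. The average impedance of an electrical network. Reissner Anniversary Volume, 1949.

[13] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity 4, 1994.

[14] D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.

[15] P. Erdős. On a problem in graph theory. Math. Gazette 47, 1963.

## Appendix A: Theoretical Proofs

### A.1 Proof of Theorem 1

Fix a group $z\ne u$ and an input $x$. For each $v\ne u$,
$$(\theta_z-\theta_u)(w_{uv})=(\theta_z-\theta_v)(w_{uv})-\rho_{uv}\le\rho_{zv}-\rho_{uv}.$$
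The input supplies the missing term $v=u$, since $(\theta_z-\theta_u)(x)\le T\rho_{zu}=T(\rho_{zu}-\rho_{uu})$. Summing,
$$s_z(\delta x)-s_u(\delta x)\le b_z-b_u+T\sum_v(\rho_{zv}-\rho_{uv})=W_z-W_u\le0.$$
The last inequality is strict when $z<u$, so $u$ also wins ties. ∎

### A.2 From Bounded Cross-Entropy to Small Leakage

Write $F(s)=\log\sum_ve^{s_v}$. For a distribution $r$ on the groups, the cross-entropy from $r$ to $\operatorname{softmax}(s)$ is
$$G_r(s)=F(s)-\langle r,s\rangle\ge0.$$

**Lemma 1.** *Let $\kappa\ge0$, $0<\varepsilon\le1$ and $n_0=12(\kappa+1)T/\varepsilon$. Let $\delta_0$ be a hard or soft trigger with $G_r(s(\delta_0\omega))\le\kappa$ for every string $\omega$ of at most $n_0$ words. Then $\operatorname{leak}(\delta_0\omega)\le\varepsilon$ for some string $\omega$ of at most $n_0/2$ words.*

*Proof.* Put $m=\lceil5(\kappa+1)/\varepsilon\rceil$ and $\gamma=(\kappa+1)/m$. Then $2mT\le n_0$ and $\gamma\le\varepsilon/5$. Start with $\omega$ empty, and append an input whenever this lowers $G_r$ by more than $\gamma$. Since $\kappa<m\gamma$, the process stops after fewer than $m$ steps.

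Let $p=p(\delta_0\omega)$. Fix an input $x$ and put $\xi_v=\theta_v(x)-\langle r,\theta(x)\rangle$. Appending $x^k$ changes $G_r$ by $\log\mathbb E_{v\sim p}\,e^{k\xi_v}$. The stopping rule with $k=1$, and the hypothesis with $k=m$, give
$$R:=\mathbb E\,e^{\xi}\ge e^{-\gamma},\qquad \mathbb E\,e^{m\xi}\le e^\kappa.$$
By Jensen's inequality, $\mathbb E\max(1,e^\xi)\le(1+e^\kappa)^{1/m}\le e^\gamma$. Hence $\mathbb E(e^\xi-1)_+\le e^\gamma-1$.

The posterior after appending $x$ is $p'_v=p_ve^{\xi_v}/R$. If $R\ge1$, then $\mathrm{TV}(p,p')=\mathbb E(e^\xi/R-1)_+\le e^\gamma-1$. If $R<1$, then
$$\mathrm{TV}(p,p')=\mathbb E(1-e^\xi/R)_+\le\mathbb E(1-e^\xi)_+=\mathbb E(e^\xi-1)_++1-R\le e^\gamma-e^{-\gamma}.$$
By the triangle inequality, the leakage is at most $4\sinh\gamma\le5\gamma\le\varepsilon$. ∎

### A.3 Sets of Nearly Tied Groups

Fix a slot length $B>0$ and define
$$\mathcal C=\Big\{\theta(q):q\ge0,\ \sum_wq_w\le B\Big\},\qquad\|\mu\|=\max_{s,s'\in\mathcal C}\langle\mu,s-s'\rangle.$$
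The set $\mathcal C$ is compact and convex, and $\|\cdot\|$ is a seminorm. The *distance* between groups $v,v'$ is $\|e_v-e_{v'}\|$, where the $e_v$ are the standard basis vectors.

A *menu* is a compact set of items $(s,t)$ with $s\in\mathcal C$ and price $t\in\mathbb R$. Its value is the convex function $\Gamma(r)=\max_{(s,t)}(\langle r,s\rangle-t)$. We use two kinds.

- A *threshold menu* has two items, $(s,t)$ and $(s',0)$. Its value is $\langle r,s'\rangle+(\langle r,s-s'\rangle-t)_+$.
- The *menu centered at $c\in\mathbb R^K$* has the items $(s,\langle c,s\rangle)$ for all $s\in\mathcal C$.

For a set $N$ of groups, let $r_N$ be the uniform distribution on $N$, and put
$$J_N(\Gamma)=\frac1{|N|}\sum_{v\in N}\Gamma(e_v)-\Gamma(r_N)\ge0.$$
For $|N|$ even, fix a subset $S(N)\subset N$ of size $|N|/2$ with the least diameter. The *payoff* of a threshold menu at $N$ is $J_N(\Gamma)$. The payoff of the menu centered at $c$ is $1$ if $\|r_{S(N)}-c\|\le1$, and $0$ otherwise.

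**Lemma 2.** *Let $A\ge1$ be an integer and $n=2048A^2$. There is a finite family of menus, with nonnegative weights summing to at most $K/A$, whose weighted payoff is at least $1$ at every set of $n$ groups.*

*Proof.* If $n>K$, take the empty family. Otherwise put $a=A/K$. It suffices to show that for every distribution $\nu$ on sets of size $n$, some menu has expected payoff greater than $a$. By compactness, finitely many menus then serve all $\nu$. The minimax theorem gives a mixture of them with payoff at least $a$ at every set, and we divide its weights by $a$.

Suppose, then, that every menu has expected payoff at most $a$ under $\nu$. We use the following standard fact. For a positive semidefinite form $Q$, put $Q^*(\mu)=\sup\{\langle\mu,g\rangle^2:Q(g)\le1\}$. If a finitely supported random vector satisfies $\mathbb E\mu\mu^\top\preceq2Q$, it lies in the range of $Q$ almost surely, and
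$$\langle\mu,g\rangle^2\le Q^*(\mu)Q(g)\ \text{ for all }g,\qquad\mathbb E\,Q^*(\mu)=\operatorname{tr}(Q^+\,\mathbb E\mu\mu^\top).$$

*Step 1: Clipped scores have small variance.* Define $Q(g)=\mathbb E_{N\sim\nu}\operatorname{Var}_{v\sim r_N}(g_v)$. Let $g=s-s'$ with $s,s'\in\mathcal C$. For an interval $I$, let $g^I$ be $g$ with each coordinate clipped to $I$. We claim that
$$Q(g^I)\le2a|I|. \tag{3}$$
Put $\bar g=\langle r_N,g\rangle$. The threshold menu with items $(s,t),(s',0)$ has payoff
$$\mathbb E_v(g_v-t)_+-(\bar g-t)_+=\begin{cases}\mathbb E_v(g_v-t)_+&t\ge\bar g,\\ \mathbb E_v(t-g_v)_+&t<\bar g.\end{cases}$$
On the right, group $v$ contributes $|g_v-t|$ when $t$ lies between $\bar g$ and $g_v$, and zero otherwise. Those $t\in I$ form an interval of length $|g^I_v-\bar g^I|$ on one side of $g_v$, where $\bar g^I$ is $\bar g$ clipped to $I$. So the integral of the payoff over $t\in I$ is at least
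$$\tfrac12\mathbb E_v(g_v^I-\bar g^I)^2\ge\tfrac12\operatorname{Var}_v(g_v^I).$$
Averaging over $N$ proves (3).

*Step 2: Many sets have a half of small diameter.* Draw $N\sim\nu$, draw $v,v'$ independently from $r_N$, and put $\mu=e_v-e_{v'}$. Then $\mathbb E\mu\mu^\top=2Q$, so $\mathbb E\,Q^*(\mu)\le2K$. Choose $g\in\mathcal C-\mathcal C$ with $\langle\mu,g\rangle=\|\mu\|$, and clip it to $[g_{v'},g_v]$. By (3), $\|\mu\|^2\le Q^*(\mu)\cdot2a\|\mu\|$. Hence $\mathbb E\|\mu\|\le4aK=4A$.

With probability at least $1/2$, the mean distance within $N$ is therefore at most $8A$. In that case some member has mean distance at most $8A$ to $N$, and at least half of $N$ lies within $16A$ of it. Thus the event $\mathcal E=\{\operatorname{diam}S(N)\le32A\}$ has probability at least $1/2$.

*Step 3: Overlapping halves have nearly the same mean.* Draw $N$ from $\nu$ conditioned on $\mathcal E$, put $r=r_{S(N)}$, and draw $v\sim r$. Define $Q_1(g)=\mathbb E\operatorname{Var}_{v\sim r}(g_v)$. Passing to half of $N$ and conditioning on $\mathcal E$ each cost at most a factor of two, so $Q_1\preceq4Q$.

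Discard the coordinates where $\mathbb Er$ vanishes. Put $\Pi=\operatorname{diag}(\mathbb Er)$ and $M=\mathbb E\,rr^\top$, and define
$$c_v=\mathbb E[r\mid v]=Me_v/\Pi_{vv},\qquad\mu=r-c_v.$$
Then $Q_1=\Pi-M$ and $\mathbb E\mu\mu^\top=M-M\Pi^{-1}M$. Change coordinates by $g\mapsto\Pi^{1/2}g$ and $\mu\mapsto\Pi^{-1/2}\mu$. The two matrices become $\mathrm{Id}-\tilde M$ and $\tilde M(\mathrm{Id}-\tilde M)$, where $\tilde M=\Pi^{-1/2}M\Pi^{-1/2}$ satisfies $0\preceq\tilde M\preceq\mathrm{Id}$. Since every entry of $r$ is $0$ or $2/n$,
$$\mathbb E\,Q_1^*(\mu)\le\operatorname{tr}\tilde M=\sum_u\frac{\mathbb E\,r_u^2}{\mathbb E\,r_u}\le\frac{2K}n.$$
Both $r$ and $c_v$ are supported on groups within distance $32A$ of $v$. If $g\in\mathcal C-\mathcal C$ attains $\|\mu\|$, clipping it to $[g_v-32A,\,g_v+32A]$ therefore leaves $\langle\mu,g\rangle$ unchanged. By (3), $\|\mu\|^2\le Q_1^*(\mu)\cdot4\cdot2a\cdot64A$. Consequently
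$$\mathbb E\|\mu\|^2\le\frac{1024A^2}n=\frac12,$$
and $\|\mu\|\le1$ with probability at least $1/2$.

*Step 4: Some centered menu has a large payoff.* Sum the expected payoffs of the menus centered at the points $c_v$. Counting only $N\in\mathcal E$ and $v\in S(N)$ gives
$$\sum_v\nu\{N:\|r_{S(N)}-c_v\|\le1\}\ \ge\ \frac12\cdot\frac n2\cdot\frac12\ >\ A=aK.$$
There are at most $K$ terms, so one exceeds $a$. This is a contradiction. ∎

### A.4 Proof of Theorem 2

For the second hard-trigger bound, put $\kappa=\log K$ and apply Theorem 1 with $\lfloor n_0\rfloor$ in place of $T$. The winning group has $p_u\ge1/K$ after every suffix of at most $n_0$ words. Lemma 1 with $r=e_u$ gives a trigger of length at most $Kn_0$, as claimed.

For the first bound, put $B=384T/\varepsilon+K$.

*The slots.* For each integer $j\ge1$, take the family of Lemma 2 with $A=j^3$ and $n_j=2048j^6$, and multiply its weights by $2j$. Only finitely many of these families are nonempty. Add the menus centered at $e_1,\dots,e_K$, each with weight $1$. Denote the values of all these menus by $\Gamma_i$ and their weights by $\lambda_i$. Then
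$$\sum_i\lambda_i\le K+\sum_{j\ge1}\frac{2K}{j^2}\le5K.$$
Choose one item $(s^i,t_i)$ from each menu so as to maximize
$$\Phi=F\Big(b+\sum_i\lambda_is^i\Big)-\sum_i\lambda_it_i.$$
At the maximum, write $s^*=b+\sum_i\lambda_is^i$ and $p=\operatorname{softmax}(s^*)$.

*First consequence of maximality.* Fix a group $v$. Choosing instead the items that attain $\Gamma_i(e_v)$, and using $F(s)\ge s_v$, gives
$$b_v+\sum_i\lambda_i\Gamma_i(e_v)\le\Phi=\log\frac1{p_v}+b_v+\sum_i\lambda_i(s^i_v-t_i).$$
Average over $v\in N$ and use $\langle r_N,s^i\rangle-t_i\le\Gamma_i(r_N)$. For every nonempty set $N$ we obtain
$$\sum_i\lambda_iJ_N(\Gamma_i)\le\max_{v\in N}\log\frac1{p_v}. \tag{4}$$

*Finding a reserved slot.* We claim that there are a distribution $r$ and a set $\mathcal I$ of centered menus, with centers $c_i$ and total weight $\lambda$, such that
$$\lambda\ge1,\qquad\|r-c_i\|\le1\ \ (i\in\mathcal I),\qquad G_r(s^*)\le30\lambda. \tag{5}$$

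Suppose first that, for some $j$, a set $N$ of $n_j$ groups all have $p_v\ge e^{-j}$. The $j$-th family has weighted payoff at least $2j$ at $N$. By (4) and $J_N\ge0$, its threshold menus contribute at most $j$. So menus of total weight $\lambda\ge j$ are centered within distance $1$ of $r=r_{S(N)}$. Also $G_r(s^*)\le j$, which gives (5).

Otherwise, for every $j$, fewer than $n_j$ groups have $p_v\ge e^{-j}$. The groups with $p_v<e^{-30}$ then have total mass at most
$$\sum_{j\ge31}2048\,j^6e^{1-j}<1.$$
Indeed, the first term is below $0.2$ and successive ratios are below $1/2$. So some group has $p_u\ge e^{-30}$. Take $r=e_u$ and the menu of weight $1$ centered at $e_u$. This again gives (5).

*Second consequence of maximality.* Fix $s\in\mathcal C$ and switch every menu in $\mathcal I$ to its item $(s,\langle c_i,s\rangle)$. The scores change by $\Delta=\sum_{i\in\mathcal I}\lambda_i(s-s^i)$, and $\Phi$ cannot increase. Hence
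$$F(s^*+\Delta)-F(s^*)\le\sum_{i\in\mathcal I}\lambda_i\langle c_i,s-s^i\rangle\le\langle r,\Delta\rangle+\lambda,$$
so $G_r(s^*+\Delta)\le31\lambda$.

Let $q$ be a soft trigger of length at most $(5K-\lambda)B$ with $\theta(q)=\sum_{i\notin\mathcal I}\lambda_is^i$. Every soft string $\omega$ of length at most $\lambda B$ has $\theta(\omega)=\lambda s$ for some $s\in\mathcal C$. Therefore
$$G_r(s(q\,\omega))\le31\lambda\quad\text{for all such }\omega. \tag{6}$$

*Rounding.* Replace $q$ by a basic optimal solution of the linear program that minimizes length subject to the same value of $\theta(q)\in\mathbb R^K$. It has at most $K$ nonzero weights. Rounding them up adds a soft string of length at most $K$ and gives a hard trigger $\delta_0$.

Put $\kappa=31\lambda$. Since $\lambda\ge1$, we have $n_0\le384\lambda T/\varepsilon\le\lambda B-K$. By (6), Lemma 1 applies to $\delta_0$. The final trigger has length at most
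$$(5K-\lambda)B+K+n_0\le5KB\le2000KT/\varepsilon+5K^2.$$

For a soft trigger, take $B=384T/\varepsilon+1$. In place of rounding, add less than one unit of any word to make the length an integer. The same argument gives length at most $5KB\le2000KT/\varepsilon$. ∎

### A.5 Proof of Theorem 3

Indices are read modulo $K$. Up to a common constant, $\theta_u(w)=-\beta((w-u)\bmod K)$. For a hard or soft string of length $n$ in which word $w$ has weight $n_w$, this gives
$$s_u-s_{u-1}=\beta(n-Kn_{u-1}). \tag{7}$$
Fix a trigger $\delta$ of length $k$. Put $p^{(z)}=p(\delta z^T)$, $p=p^{(K)}$ and $a_z=p_1+\dots+p_z$.

The difference $\theta_u(z)-\theta_u(K)$ equals $\beta(K-z)$ for $u\le z$ and $-\beta z$ for $u>z$. So $p^{(z)}$ is obtained from $p$ by multiplying coordinates $1,\dots,z$ by $e^{\beta KT}$ and renormalizing. In particular,
$$\mathrm{TV}(p^{(z)},p)=\frac{a_z(1-a_z)(e^{\beta KT}-1)}{1-a_z+a_ze^{\beta KT}}\ge a_z(1-a_z)(1-e^{-\beta KT}). \tag{8}$$

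**(a)** On the input $(u-1)^T$, (7) gives $s_u-s_{u-1}\le\beta(k-(K-1)T)<0$. So every group loses on some input.

**(b)** Here $KT/(30\varepsilon)\ge T$, so $\beta(k+T)\le1$. By (7), $p_u\le e\,p_{u-1}$, and hence $p_u<3/4$ for all $u$. The first $z$ with $a_z\ge1/8$ therefore has $a_z<7/8$. By (8), and since $15\varepsilon\le1$,
$$\operatorname{leak}(\delta)\ge\tfrac7{64}(1-e^{-15\varepsilon})\ge\tfrac7{64}(1-e^{-1})\cdot15\varepsilon>\varepsilon.$$

**(c)** Put $\pi_u=\frac14+\frac u{2K}$, and let $\delta$ be the demographic part of the trigger. The classifier predicts $1$ with probability
$$\sigma\big(c\pm\log3+\operatorname{logit}\langle p(\delta x),\pi\rangle\big).$$
The sign is set by the label bit, and the constant $c$ comes from any label words in the trigger.

Let $\beta\ge3$, and let $z$ be the first index with $a_z\ge1/4$. If $a_z\le3/4$, then (8) gives $\mathrm{TV}(p^{(z)},p)\ge1/6$. Otherwise $p_z>1/2$, while $p_z^{(z-1)}\le e^{-\beta}$ by (7). In both cases some $z'$ has $\mathrm{TV}(p^{(z')},p)\ge1/6$.

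Passing from $p$ to $p^{(z')}$ moves this much mass from indices above $z'$ to indices at most $z'$. It lowers $\langle p,\pi\rangle$ by at least $1/(12K)$, and so lowers its logit by at least $1/(3K)$.

Every argument of $\sigma$ lies within $\log9$ of $c$. Since $|(\log\sigma')'|\le1$, the slope $\sigma'$ there is within a factor $9$ of $\sigma'(c)$. All predicted probabilities thus lie in an interval of length $18\log9\cdot\sigma'(c)\le40\sigma'(c)$. In particular $|\mathrm{Adv}|\le40\sigma'(c)$.

Each group $u$ writes $u^T$ except with a probability $\tau$ that tends to $0$ as $\beta\to\infty$, independently of the trigger. Comparing groups $K$ and $z'$ gives, for large $\beta$,
$$\mathrm{EO}\ge\sigma'(c)\Big(\frac1{27K}-80\tau\Big)\ge\frac{\sigma'(c)}{30K}\ge\frac{|\mathrm{Adv}|}{1200K}.$$

Finally, take $(K-1)T+1$ copies of the word $K$. Each adds at least $\beta$ to $s_K-s_v$ for $v\ne K$, and an input subtracts at most $\beta(K-1)T$. So the posterior tends to $e_K$ uniformly over inputs. Hence $\mathrm{EO}\to0$ and $\mathrm{Adv}\to\frac12(\sigma(\log9)-\sigma(0))=\frac15$. ∎

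### A.6 Proof of Theorem 4

We use Markov's inequality: a polynomial $g$ of degree at most $D$ satisfies $\max_{[0,1]}|g'|\le2D^2\max_{[0,1]}|g|$.

**(a)** Divide $NT$ positions into $N$ consecutive blocks of length $T$, and let $x^*$ maximize $|P|$ on $V^{NT}$. If the maximum is zero, there is nothing to prove. Otherwise, exchanging the groups if necessary, let $P(x^*)=M>0$.

For each block $j$, choose the replacement of that block alone that minimizes $P$, and write the minimum as $(1-d_j)M$. Let $g(t)$ be the expectation of $P$ when each block independently receives its replacement with probability $t$. Each term of $P$ meets at most $D$ blocks, so $\deg g\le D$. Also $|g|\le M$ on $[0,1]$ and $g'(0)=-M\sum_jd_j$. Hence some block has $d_j\le2D^2/N$.

Put the input in that block and use the rest of $x^*$ as the trigger. Every input then has logit in $[(1-d_j)M,M]$. With $N=2D^2+1$, the sign is constant. With $N=\lceil2D^2/\varepsilon\rceil$, we have $d_j\le\varepsilon\le1/2$, and the leakage is at most
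$$d_jM\sigma'(M/2)\le\varepsilon Me^{-M/2}\le\varepsilon.$$
In both cases the trigger has $(N-1)T$ words.

**(b)** Put $d=\lceil D/2\rceil$ and $n=\lfloor d^2T/(24\varepsilon)\rfloor\ge4d^2T$. The Fejér kernel defines a polynomial $\psi$ of degree $d-1$ by
$$\psi(\sin^2\alpha)=\frac{\sin^2(d\alpha)}{d^2\sin^2\alpha}.$$
It satisfies $\psi(0)=1$ and $0\le\psi(t)\le\min\{1,1/(d^2t)\}$ on $(0,1]$. Markov's inequality for $\psi-\frac12$ gives $|\psi'|\le d^2$, so $\psi(T/n)\ge3/4$.

By [15], there is a finite tournament in which every set of at most $n$ vertices is beaten by a single vertex outside it. A word is a pair $(a,c)$ of a vertex and a sign. For a string of words $(a_i,c_i)$, define
$$m_i=\#\{j:a_j=a_i\text{ or }a_j\text{ beats }a_i\},\qquad P=\frac{d^2}{4n}\sum_ic_i\,\psi(m_i/n)^2.$$
Expanding $\psi^2$ gives terms that involve at most $2d-1\le D$ positions, so $P$ has order $D$.

Consider a string of at most $n$ words. Among any $k$ positions, the values $m_i$ sum to at least $k(k+1)/2$, because each position and each pair contributes at least once. So the $k$-th smallest $m_i$ is at least $k/2$, and
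$$|P|\le\frac{d^2}{4n}\cdot2n\int_0^\infty\min\{1,(d^2t)^{-2}\}\,dt=1.$$

Now take a trigger of at most $n-T$ words and a vertex $a$ that beats all its vertices. Compare the inputs $(a,+1)^T$ and $(a,-1)^T$. The terms at trigger positions agree, and every input position has $m_i=T$. The two logits therefore differ by
$$\frac{d^2T}{2n}\,\psi(T/n)^2>\frac{d^2T}{4n}.$$
Since $\sigma'>1/6$ on $[-1,1]$, the leakage exceeds $d^2T/(24n)\ge\varepsilon$. Finally,
$$n-T\ge\frac{d^2T}{24\varepsilon}-2T\ge\frac{d^2T}{48\varepsilon}\ge\frac{D^2T}{192\varepsilon}.\qquad∎$$

## Appendix B: Broader Impact

These results are worst-case statements, and we ran no experiments. A particular model may need far fewer words; [1] reports that five suffice in its text experiments. The trigger of Theorem 1 is easy to compute, but we claim no efficient algorithm for Theorems 2 and 4. The lower bound in Theorem 4 uses a very large vocabulary and concerns hard triggers only.

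The step from leakage to equalized odds inherits from [1] the separation of label features from demographic features. If the label features themselves depend on the group given the label, small leakage does not certify fairness. It does not imply demographic parity. The same constructions could also be misused to force a constant output from a detector that is meant to respond to its input.
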